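\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{problem}{Problem}
\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\X{\mathcal{X}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\E{\mathcal{E}}
\def\g{\mathfrak{g}}
\def\W{\mathfrak{W}}
\def\Diff{\mathrm{Diff}^{\omega}_{+}(\T)}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}

\title{Exact Ensemble Control of Nonlinear Oscillators with a Periodic Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuum of systems driven by one open-loop input can usually be steered only approximately. We show that a class of nonlinear ensembles can be steered exactly, in finite time. The state lies on a torus, the parameter lies on a circle, and the vector fields are trigonometric polynomials in the state. We assume that one phase has a dominant harmonic of order at least two, that the fields generate all trigonometric vector fields under Lie brackets, and that either the drift is constant or the input amplitude is unrestricted. The reachable set of an analytic profile is then exactly its homotopy class of analytic profiles. We also treat a population of identical phase oscillators with nonzero frequency, a trigonometric polynomial response curve and one scalar input of arbitrarily small amplitude. Every orientation-preserving analytic circle diffeomorphism is the phase map of some input if and only if the response curve has degree at least two and no period shorter than $2\pi$. The proof guides movable branch points of the complexified system along the edge of a strip of complex parameters. The linearization along such a trajectory is a time-varying linear ensemble whose range contains every function holomorphic on the closed strip, and Newton's method then removes the error completely.
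\end{abstract}

\section{Introduction}

In magnetic resonance, neural stimulation and the entrainment of cellular clocks, a very large population is driven by a single signal \cite{LK,LDR,KZA}. Its members differ in their parameters or initial states, and they cannot be addressed individually. The standard model is a family
\begin{equation}
\label{eq:general}
\frac{d}{dt}X(t,s)=F(X(t,s),u(t),s),\qquad u(t)\in U\subset\R^m,
\end{equation}
indexed by a continuous parameter $s$. The task is to carry the initial profile $X(0,\cdot)$ to a target profile with an input that does not depend on $s$.

The theory of such systems is a theory of approximation. For time-varying linear ensembles, Li \cite{Li} showed that the input-to-state operator is compact. He characterized the exactly reachable targets by a Picard condition on its singular values, and he asked for a description of the reachable set under constrained controls. Compactness rules out exact controllability of linear ensembles in the usual function spaces \cite{Triggiani,DS}, and there is a similar obstruction for bilinear systems \cite{BMS}. The Bloch ensemble is approximately controllable \cite{LK,RABS}, but it is not exactly controllable in finite time with bounded controls \cite{BCR}. For nonlinear systems, Lie algebraic conditions give exact controllability of finite ensembles and approximate controllability of continuous ones \cite{ABS}. They also give approximation of diffeomorphisms by the flows of finitely many vector fields \cite{AS}. Agrachev and Caponigro \cite{AC} realized diffeomorphisms exactly, but their controls depend on the state, so each member has its own input.

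In this article we show that finitely many open-loop inputs, and even one, can steer a continuum exactly. For example, take
\begin{equation}
\label{eq:example}
\dot\theta=1+u(t)\big[\sin\theta+\sin(2\theta+s)\big],\qquad |u(t)|<u_{\max},
\end{equation}
where $\theta$ and $s$ are angles and $u_{\max}>0$ is arbitrary. We prove that every real-analytic profile $\theta_0(s)$ can be carried, in finite time and without error, to every real-analytic profile with the same winding number. No other profile is reachable, so this determines the reachable set under the amplitude constraint. The same method shows that every orientation-preserving analytic diffeomorphism of the circle is a flow map of $\dot\theta=1+u(t)(\sin\theta+\sin2\theta)$. To our knowledge, these are the first global exact controllability results for a continuum of autonomous systems sharing finitely many inputs. The general statement, Theorem \ref{thm:main}, concerns trigonometric systems on tori with one periodic parameter, under assumptions (A1) and (A2) below and a Lie algebra condition.

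The mechanism is absent from linear and bilinear ensembles. Complex solutions of a nonlinear equation may have branch points whose positions depend on the initial data \cite{Hille}. The control can therefore move these points in the plane of complex $s$. We show that each of them supplies a Cauchy kernel to the range of the operator studied in \cite{Li}. Once they have surrounded the real parameters, Cauchy's formula inverts that operator.

Several ingredients have precedents. A singularity driven by one real function is the basis of L\"owner's theory of slit mappings \cite{Loewner}. Linearizing along a specially built trajectory is the idea of Coron's return method \cite{Coron}, and our iteration is a Newton scheme on shrinking strips in the manner of Kolmogorov and Moser \cite{Moser}. Exact controllability has been recovered for some partial differential equations by passing to smoother or analytic states \cite{Beauchard,LR}. In those equations neighboring points interact, whereas the members of \eqref{eq:general} are uncoupled.

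Section \ref{sec:basics} defines the problem and the class of systems. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:phase} applies it to phase oscillators and gives a necessary and sufficient condition for identical oscillators with one input. Two constructions are deferred to the appendices.

\section{Basics of Exact Ensemble Control}
\label{sec:basics}

Let $\T=\R/2\pi\mathbb{Z}$. We study the ensemble
\begin{equation}
\label{eq:system}
\frac{d}{dt}X(t,s)=Z_0(X,s)+\sum_{j=1}^m u_j(t)Z_j(X,s),\qquad X\in\T^n,\quad s\in\T,\quad u\in U,
\end{equation}
where $U\subset\R^m$ is open. The components of the $Z_j$ are real trigonometric polynomials in $X$ whose coefficients are real-analytic in $s$. A \emph{profile} is a real-analytic map $\T\to\T^n$. Its homotopy class is given by its winding vector $k\in\mathbb{Z}^n$. We write $\Diff$ for the orientation-preserving analytic diffeomorphisms of $\T$.

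\begin{defn}
The \emph{reachable set} $\mathcal{R}(X_0)$ of a profile $X_0$ consists of all maps $X(T,\cdot)$ obtained from $X(0,\cdot)=X_0$ with some $T<\infty$ and some bounded measurable $u:[0,T]\to U$. The ensemble is \emph{exactly controllable} on a class of profiles if that class is contained in $\mathcal{R}(X_0)$ for each of its members $X_0$.
\end{defn}

\begin{rmk}
\label{rmk:necessary}
Solutions depend analytically on parameters, so every element of $\mathcal{R}(X_0)$ is analytic and homotopic to $X_0$. Suppose that $n=1$ and the $Z_j$ do not depend on $s$. Then $X(T,\cdot)$ is $X_0$ followed by the flow map, which belongs to $\Diff$.
\end{rmk}

\subsection{The Class of Systems}

Write $X=(\theta,y)$ with $\theta\in\T$ and $y\in\T^{n-1}$. We make two assumptions.
\begin{enumerate}
\item[(A1)] The largest degree in $\theta$ among the $\theta$-components of $Z_0,\ldots,Z_m$ is some $N\geq2$, and their $y$-components have degree less than $N$ in $\theta$.
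\item[(A2)] Either $Z_0$ is a constant vector and $0\in U$, or $U=\R^m$.
\end{enumerate}
Let $\g$ be the Lie algebra generated by $Z_0,\ldots,Z_m$ in the first case of (A2), and by $Z_1,\ldots,Z_m$ in the second. Brackets are taken in $X$. Let $\W$ be the Lie algebra of vector fields whose $n$ components are real trigonometric polynomials in $(X,s)$. Let $\W_0$ consist of those that do not depend on $s$.

For $n=1$, (A1) says only that some harmonic above the first is present. This cannot be dropped.

\begin{ex}
\rm Let $n=1$, let all $Z_j\in\W$ have degree at most one in $\theta$, and let $X_0$ be constant. Then $e^{i\theta}$ solves a Riccati equation, so it is a quotient of two solutions of a linear system that is entire in $s$. Hence $e^{i\theta(T,s)}$ is meromorphic on $\C$ for every control. A profile that has no such extension is never reached.
\end{ex}

\section{Linear Operators and Exact Ensemble Controllability}
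\label{sec:main}

The linearization of \eqref{eq:system} along a trajectory is a time-varying linear ensemble. Let $\Phi(t,t';s)$ be its transition matrix, and let $B(t,s)$ be the matrix with columns $Z_1,\ldots,Z_m$ evaluated on the trajectory. A variation $v$ of the control changes the final profile, to first order, by $\Phi(T,0;s)(Lv)(s)$. Here
\begin{equation}
\label{eq:L}
(Lv)(s)=\int_0^T\Phi(0,t;s)B(t,s)v(t)\,dt
\end{equation}
is the operator of \cite{Li}. We shall choose the trajectory so that $Lv=f$ can be solved for every $f$ holomorphic on a given strip. This leads to the main result.

\begin{thm}
\label{thm:main}
Let the ensemble \eqref{eq:system} satisfy (A1) and (A2).
\begin{enumerate}
\item[(i)] If $\g\supset\W$, then for every profile $X_0$ the set $\mathcal{R}(X_0)$ consists of all profiles homotopic to $X_0$.
\item[(ii)] If $n=1$, the $Z_j$ do not depend on $s$, and $\g\supset\W_0$, then $\mathcal{R}(X_0)=\Diff$ for every $X_0\in\Diff$.
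\end{enumerate}
In both cases the control can be taken piecewise real-analytic.
\end{thm}

We prove the two cases together, after some preparation.

\subsection{Preliminaries}

Fix an initial profile $X_0$ and a target $X_F$ as in the theorem. We let $s$ and the components of $X$ take values in $\C/2\pi\mathbb{Z}$, and we put $D_r=\{|\Im s|<r\}$. A star denotes reflection: $f^*(s)=\overline{f(\bar s)}$ for functions, and $S^*=\{\bar w:w\in S\}$ for sets. We call $f$ \emph{real} if $f^*=f$. Let $\A_r$ be the space of continuous maps $\overline{D_r}\to\C^n$ that are holomorphic in $D_r$, with the supremum norm $\|\cdot\|_r$.

For a small $\rho>0$ we define a class $\X$ of profiles. In case (i) it consists of the profiles homotopic to $X_0$ that extend holomorphically to a neighborhood of $\overline{D_\rho}$. In case (ii) it consists of the elements of $\Diff$ that extend univalently to such a neighborhood. We take $\rho$ so small that $X_0,X_F\in\X$ and the $Z_j$ are holomorphic near $\overline{D_\rho}$.

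A piecewise constant control is \emph{regular} for a profile if the solution exists throughout for all $s\in\overline{D_\rho}$. Regular controls preserve $\X$.

Let $\g_0$ be the smallest vector space that contains $Z_1,\ldots,Z_m$ and is stable under brackets with $Z_0,\ldots,Z_m$. It contains $[\g,\g]$. Each of $\W$ and $\W_0$ is spanned by its own brackets. Hence $\g_0\supset\W$ in case (i) and $\g_0\supset\W_0$ in case (ii).

The first tool is approximate controllability, in complex form.

\begin{lem}
\label{lem:approx}
Let $x\in\X$.
\begin{enumerate}
\item[(a)] For every $x'\in\X$ there is $\rho'>\rho$ such that regular controls steer $x$ arbitrarily close to $x'$, uniformly on $\overline{D_{\rho'}}$. In case (i), the transition matrix at one given nonreal $s_0\in\overline{D_\rho}$ can at the same time be brought arbitrarily close to a given element of $SL_n(\C)$.
\item[(b)] For every real $f\in\A_\rho$ and $\varepsilon>0$, there are a regular control for $x$ and a piecewise constant real variation $v$ of it with $\|Lv-f\|_\rho<\varepsilon$.
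\end{enumerate}
\end{lem}
{\it Proof.} See Appendix \ref{apd:approx}.

The second tool describes how complex solutions blow up. With $z=e^{i\theta}$, assumption (A1) turns \eqref{eq:system} into
$$z^{N-1}\dot z=a(u,z,y,s),\qquad z^{N-1}\dot y=b(u,z,y,s).$$
Here $a$ and $b$ are holomorphic at $z=0$, and $a(u,0,y,s)\not\equiv0$. Let $u$ be holomorphic in $t$. Near a point with $z=0$ and $a\neq0$ we take $z$ as the independent variable:
\begin{equation}
\label{eq:chart}
\frac{dt}{dz}=\frac{z^{N-1}}{a(u(t),z,y,s)},\qquad \frac{dy}{dz}=\frac{b(u(t),z,y,s)}{a(u(t),z,y,s)}.
\end{equation}
This system has no singularity. We label each solution by the values $(\tau,\hat y)$ that $(t,y)$ takes at $z=0$, and we call $\tau$ its \emph{hitting time}. Integration along the segment $\{\lambda z:0\leq\lambda\leq1\}$ gives
\begin{equation}
\label{eq:zeta}
t-\tau=\zeta^N,\qquad \zeta=z\Big(\int_0^1\frac{\lambda^{N-1}}{a}\,d\lambda\Big)^{1/N}.
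\end{equation}
For each $s$, the variables $(\zeta,\tau,\hat y)$ form a chart in the space of $(t,z,y)$. When $t$ goes once around $\tau$, the coordinate $\zeta$ is multiplied by $e^{\pm2\pi i/N}$.

Let $I_t$ be the map $(z,y)\mapsto(\tau,\hat y)$. In the coordinates $(z,y)$ the field $z^{N-1}Z_j$ is holomorphic, so
\begin{equation}
\label{eq:expansion}
E_j:=DI_t\,Z_j=\sum_{l>-N}c_{jl}\,\zeta^l .
\end{equation}
Solve \eqref{eq:chart} in powers of $z$. Up to a fractional power of $a$, each $c_{jl}$ is then a polynomial in $u(\tau),u'(\tau),\ldots$ with coefficients holomorphic in $(\hat y,s)$.

\begin{lem}
\label{lem:branch}
There are $j\geq1$ and $l$ not divisible by $N$ such that $c_{jl}$ is not identically zero.
\end{lem}
{\it Proof.} Suppose not. Fix $s$, a constant control $u$ and a chart as above. Then $E_1,\ldots,E_m$ are holomorphic functions of $(t,\tau,\hat y)$, also at $t=\tau$.

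For $z\neq0$ the map $I_t$ is locally invertible and preserves brackets. So the fields $Y$ for which $DI_t\,Y$ is holomorphic in $(t,\tau,\hat y)$ form a Lie algebra. This algebra is stable under the bracket with $Z_0+\sum u_jZ_j$, because that bracket corresponds to $\partial/\partial t$. It therefore contains $\g_0$, and in particular $Y=\cos((N+1)\theta)\,\partial_\theta$.

But $\partial\tau/\partial z$ vanishes to order exactly $N-1$ at $z=0$. Hence $D\tau\,Y=iz\cos((N+1)\theta)\,\partial\tau/\partial z$ has a pole there, a contradiction. \hfill$\Box$

We fix such a pair with $l$ minimal, renumber the controls so that $j=1$, and put
$$\gamma=l/N>-1.$$
The values of $s$ at which $a\,c_{1l}$ vanishes identically in the other variables form a discrete set. We choose $\rho$ so that the circle $\Im s=\rho$ avoids this set.

\subsection{Crossings}

Along a regular control, $Lv$ extends holomorphically beyond $\overline{D_\rho}$ for every $v$. To obtain singularities on the edge of the strip, we let a branch point cross the real time axis for a small set of complex members.

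\begin{defn}
Let $\Im s_0=\rho$. A \emph{crossing at $s_0$} consists of a polynomial control $\tilde u:[t_-,t_+]\to U$, an entry profile $\tilde x\in\X$, and an open ball $\B$ containing $(\tilde x(s_0),s_0)$ on which $\Im s>0$. The solutions that start in $\overline\B$ at time $t_-$ lie in one chart \eqref{eq:zeta}, in which $c_{1l}\neq0$, and their hitting times have real part in $(t_-,t_+)$. Let $\tilde\tau(s)$ be the hitting time of $(\tilde x(s),s)$, defined for those $s\in\overline{D_\rho}$ for which this point lies in $\overline\B$. We require:
\begin{enumerate}
\item[(C1)] If $s\in\overline{D_\rho}$ and $(\tilde x(s),s)\notin\B\cup\B^*$, the solution exists on all of $[t_-,t_+]$. If $(\tilde x(s),s)\in\partial\B$, then $\Im\tilde\tau(s)<0$.
\item[(C2)] The point $\tau_0=\tilde\tau(s_0)$ has $\Im\tau_0>0$, and $\tilde\tau'(s_0)\neq0$. The function $\tilde\tau$ takes the value $\tau_0$ only at $s_0$, and it omits an open cone with vertex $\tau_0$ around the upward vertical.
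\end{enumerate}
We also admit the same conditions with up and down interchanged in the time plane. That case is treated in the same way, and we do not mention it again.
\end{defn}

The \emph{exit profile} of a crossing is defined by the following rule. A member that starts in $\B$ with $\Im\tilde\tau(s)\geq0$ is integrated along $[t_-,t_+]$ with a thin vertical detour passing over $\tilde\tau(s)$. Its mirror image uses the conjugate path. All other members use the real interval.

The detour has no effect when the hitting time lies below the axis. So by (C1) the exit profile is real and holomorphic near $\overline{D_\rho}$. For real $s$ it is the true solution at time $t_+$. The rule applies equally to entry profiles close to $\tilde x$.

\begin{lem}
\label{lem:crossing}
At every $s_0$ with $\Im s_0=\rho$ there is a crossing whose exit profile belongs to $\X$.
\end{lem}
{\it Proof.} See Appendix \ref{apd:crossing}.

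We shall perturb $\tilde u$ by functions that are singular near the complex time $\tau_0$. The following construction allows this while keeping a smooth endpoint map on a fixed Banach space.

Let $\mathcal{C}$ be the closed cone with vertex $0$ around the downward vertical, with half the aperture of the cone in (C2). Choose, in this order:
\begin{itemize}
\item a small $d>0$ with $3d<\Im\tau_0$, and the point $t_1=\tau_0-id$;
\item a disc $O$ centered at $s_0$ on which $\tilde\tau'$ is nearly constant and $|\tilde\tau-\tau_0|/d$ is small;
\item a much smaller $d'>0$, and the union $\Sigma$ of the upward rays that start in $\{|t-\tau_0|\leq d'\}$;
\item a disc $O'\subset\frac12O$ centered at $s_0$ on which $|\tilde\tau-\tau_0|<d'/3$.
\end{itemize}
Here $\frac12O$ is the concentric disc of half the radius, and all discs are intersected with $\overline{D_\rho}$. By (C2) and compactness we can take $d'$ so small that $\tilde\tau(s)+\mathcal{C}$ stays at a positive distance from $\Sigma$ for $s\notin\frac12O$.

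Fix an integer $p$ that is large in terms of $N$ and $l$. We admit controls $u=u^*$ that are $C^p$-close to $\tilde u$ on the complex time disc of the chart and are holomorphic outside $\Sigma\cup\Sigma^*$. For $s\notin\frac12O\cup\frac12O^*$, the paths of the rule avoid $\Sigma\cup\Sigma^*$, and we keep the rule. For $s\in O$ we use three steps instead:
\begin{enumerate}
\item integrate from $t_-$ along the real axis and then vertically to $t_1$;
\item multiply $\zeta$ by $\varpi=e^{-2\pi i/N}$, keeping $\tau$ and $\hat y$;
\item return from $t_1$ to the real axis and continue to $t_+$.
\end{enumerate}
For $s\in O^*$ we use the mirror image of these steps.

The second step makes sense for $C^p$ controls. Indeed, \eqref{eq:zeta} was obtained by integrating an ordinary differential equation in the real variable $\lambda$, so it still defines a chart, now of class $C^p$. Let $\tau_u(s)$ be the value of $\tau$ in this step. The step uses $u$ only on two curves from $\tau_u(s)$ to $t_1$. Since $a$ is nearly constant on them, they lie in the truncated cone
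$$G_u(s)=\{\tau_u(s)+w:\ w\in\mathcal{C},\ |w|\leq2d\}.$$
If $u$ is holomorphic near $G_u(s)$, the step is analytic continuation along a loop around $\tau_u(s)$. In particular, the two definitions agree on $O\setminus\frac12O$.

Now concatenate finitely many regular controls and crossings, starting from $X_0$, so that each crossing is entered very close to its profile $\tilde x$. We call the result a \emph{reference control}. We perturb it as above on the crossings. On the regular pieces we allow perturbations from a fixed finite dimensional space of piecewise constant functions. The norm $\|\cdot\|$ of a perturbation is the sum of its $C^p$ norms on the crossings and its supremum norm elsewhere.

For $u$ near the reference control we obtain a final state $\E(u)(s)$ for every $s\in\overline{D_\rho}$. For real $s$ it is the true final state. It is built from finitely many flows of $C^p$ equations and local inversions. Hence all intermediate states and transition matrices have uniformly bounded derivatives up to order $p-2$ in $s$, and these derivatives depend continuously on $u$. Moreover,
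\begin{equation}
\label{eq:quadratic}
\sup_{s}|\E(u+v)-\E(u)-D\E(u)v|\leq C\|v\|^2 .
\end{equation}
Here and below, $c$ and $C$ are positive constants that are uniform for $u$ near the reference control.

For $r<\rho$, let $G(u,r)$ be the union of the sets $G_u(s)$ over $s\in O\cap D_r$. It is open. We say that $u$ is \emph{$r$-admissible} if it is holomorphic on $G(u,r)$ in every crossing. In that case $\E(u)$ is holomorphic on $D_r$. If $v$ is also holomorphic on these sets, then
\begin{equation}
\label{eq:derivative}
(D\E(u)v)(s)=\Phi(T,0;s)(Lv)(s),\qquad s\in D_r,
\end{equation}
where the integral \eqref{eq:L} is taken along the complex time path of the member $s$.

We record two geometric facts. On $O$, the map $\tau_u$ is $C^1$-close to an affine map. By (C2), the direction of $\tau_u(\sigma)-\tau_u(s)$ stays away from $\mathcal{C}$ when $\Im\sigma\geq\Im s$. Therefore, for such $s,\sigma\in O$, for $t\in G_u(s)$, and for $t'$ on the upward ray from $\tau_u(\sigma)$,
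\begin{equation}
\label{eq:cone}
|t'-t|\geq c\big(|\sigma-s|+|\tau_u(s)-t|\big).
\end{equation}
Next, only the cones with $s\in\frac12O$ can meet $\Sigma$, and $|\tau_{u+v}-\tau_u|\leq C\|v\|$. So for small $\delta>0$,
\begin{equation}
\label{eq:nested}
G(u+v,r-\delta)\cap\Sigma\subset G(u,r)\qquad\text{if }\|v\|\leq c\delta .
\end{equation}

\subsection{The Range of the Linearized Ensemble}

We extend $L$ complex linearly. Given a crossing and $\sigma\in O'$, let $e_\sigma$ be the variation of the first control during that crossing given by
$$e_\sigma(t)=(\tau_u(\sigma)-t)^{-2-\gamma},$$
with the cut along the upward ray from $\tau_u(\sigma)$. It is analytic at all real times.

\begin{prop}
\label{prop:kernel}
Let $u$ be $r'$-admissible for some $r'>r$. Let $\sigma\in O'$ with $\Im\sigma=r$. Then, on $D_r$,
\begin{equation}
\label{eq:kernel}
(Le_\sigma)(s)=\frac{\nu(\sigma)}{2}\cot\frac{\sigma-s}{2}+R_\sigma(s),\qquad |R_\sigma(0)|\leq C,\quad |R_\sigma'(s)|\leq C|\sigma-s|^{-2+1/N}.
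\end{equation}
The vector $\nu(\sigma)\in\C^n$ is nonzero, holomorphic in $\sigma$ and continuous in $u$. The constant $C$ does not depend on $r$ or $r'$.
\end{prop}
{\it Proof.} Let $s\in O\cap D_r$, and write $\tau=\tau_u(s)$ and $\tau_\sigma=\tau_u(\sigma)$. The first and third steps of the path stay away from $\Sigma$. They contribute a function that is bounded together with its derivative.

Consider the loop. Let $M(s)$ be the inverse of the derivative of $(\tau,\hat y)$ with respect to the state at time $0$. Then $\Phi(0,t;s)Z_1=M(s)E_1$. By \eqref{eq:expansion} this is integrable at $t=\tau$, so the loop collapses onto a segment and contributes
\begin{equation}
\label{eq:loop}
\int_{t_1}^{\tau}e_\sigma(t)\,M(s)\big[E_1(\zeta,s)-E_1(\varpi\zeta,s)\big]\,dt .
\end{equation}

The function $\zeta^{N-1}E_1$ has uniformly bounded derivatives up to order $p-2$, because the chart is of class $C^p$. At points where $u$ is not holomorphic we define it by the complex linear part of $DI_t$. Since $u$ is holomorphic near $\tau$, its Taylor coefficients at $\zeta=0$ are those of \eqref{eq:expansion}. The terms whose index is divisible by $N$ cancel in \eqref{eq:loop}. The other terms with index below $l$ vanish by the minimality of $l$. Taylor's formula gives
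$$M(s)\big[E_1(\zeta,s)-E_1(\varpi\zeta,s)\big]=\kappa(s)(\tau-t)^\gamma+S(t,s),$$
where $\kappa$ is a nonzero constant multiple of $Mc_{1l}$. Put $t=\tau-\lambda(\tau-t_1)$ with $0\leq\lambda\leq1$. Then $S$ and its derivative in $s$ at fixed $\lambda$ are $O(\lambda^{\gamma+1/N})$. By \eqref{eq:cone}, the contribution of $S$ to \eqref{eq:loop} has $s$-derivative at most
$$C\int_0^1\big(|\sigma-s|+\lambda\big)^{-3-\gamma}\lambda^{\gamma+1/N}\,d\lambda\leq C|\sigma-s|^{-2+1/N}.$$

The main term is explicit. Differentiating $\big((\tau-t)/(\tau_\sigma-t)\big)^{1+\gamma}$ in $t$, we find
$$\int_{t_1}^{\tau}\frac{(\tau-t)^\gamma}{(\tau_\sigma-t)^{2+\gamma}}\,dt=\frac{1}{(1+\gamma)(\tau_\sigma-\tau)}\Big(\frac{\tau-t_1}{\tau_\sigma-t_1}\Big)^{1+\gamma}.$$
After multiplication by $\kappa(s)$, this equals $\nu(\sigma)/(\sigma-s)$ plus a function with bounded derivative, where
\begin{equation}
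\label{eq:nu}
\nu(\sigma)=\frac{\kappa(\sigma)}{(1+\gamma)\,\tau_u'(\sigma)} .
\end{equation}
This proves the estimate for $s\in O$.

For $s\notin O$, the path stays at a fixed distance from $\Sigma$, so $e_\sigma$ and $e_\sigma'$ are bounded on it. Then $Le_\sigma$ and its derivative are bounded. For $s\in O^*$ this uses the same parametrization of the collapsed loop. \hfill$\Box$

\begin{prop}
\label{prop:inverse}
There are a reference control, numbers $0<r_-<r_+<\rho$, and piecewise constant real variations $w_1,\ldots,w_K$ of its regular pieces with the following property. Let $r\in[r_-,r_+]$. Let $u$ be near the reference control and $r'$-admissible for some $r'>r$. Then every real $f\in\A_r$ equals $Lv$ on $D_r$, where
\begin{equation}
\label{eq:v}
v=\sum_i(v_i+v_i^*)+\sum_{k=1}^K\alpha_kw_k,\qquad v_i=\int_{O_i'\cap\{\Im\sigma=r\}}\mu_i(\sigma)\,e_{i,\sigma}\,d\sigma .
\end{equation}
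The index $i$ runs over the crossings, the $\alpha_k$ are real, and $|\mu_i|,|\alpha_k|\leq C\|f\|_r$.
\end{prop}
{\it Proof.} {\it Step 1: the crossings.} By Lemma \ref{lem:crossing} and compactness, there are finitely many crossings whose discs $O'$ cover the circle $\Im s=\rho$. They also cover a band $\rho_1\leq\Im s\leq\rho$. Starting from $X_0$, we perform each of these crossings $n$ times, using Lemma \ref{lem:approx}(a) to approach its entry profile each time.

By \eqref{eq:nu}, $\nu(s_0)$ is obtained by applying $\Phi(0,t_-;s_0)$ to a nonzero vector determined by the entry profile. For $n\geq2$, the group $SL_n(\C)$ acts transitively on nonzero vectors. So Lemma \ref{lem:approx}(a) lets us make the $n$ vectors $\nu(s_0)$ of the $n$ copies linearly independent. For $n=1$ there is nothing to arrange.

The determinant of these $n$ vectors is holomorphic near $\overline{O'}$, so it has finitely many zeros there. Choose $[r_-,r_+]\subset(\rho_1,\rho)$ so that the band $r_-\leq\Im\sigma\leq r_+$ contains none of these zeros. On this band the determinants stay away from zero for $u$ near the reference control.

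{\it Step 2: Cauchy's formula.} A real $f\in\A_r$ can be written as $f_++f_+^*$, where
$$f_+(s)=-\frac{1}{2\pi i}\int_{\Im\sigma=r}\frac{f(\sigma)}{2}\cot\frac{\sigma-s}{2}\,d\sigma .$$
By Step 1 we can write $-f(\sigma)/2\pi i=\sum_i\mu_i(\sigma)\nu_i(\sigma)$. Here $\mu_i$ is measurable, supported in $O_i'$, and bounded by $C\|f\|_r$. Proposition \ref{prop:kernel} gives
$$L\sum_i(v_i+v_i^*)=f+h,\qquad |h(0)|\leq C\|f\|_r,\quad |h'(s)|\leq C\|f\|_r\,(r-|\Im s|)^{-1+1/N}.$$
By the Hardy--Littlewood argument \cite[Ch.~5]{Duren}, $h$ is H\"older continuous of exponent $1/N$ on $\overline{D_r}$, with norm at most $C\|f\|_r$. Its Fej\'er mean of degree $J$ is therefore within $CJ^{-1/N}\|f\|_r$ of $h$ on $\overline{D_r}$. We fix $J$ so that this is at most $\|f\|_r/4$.

{\it Step 3: the low frequencies.} Let $\phi_1,\ldots,\phi_K$ be a basis of the real $\C^n$-valued trigonometric polynomials of degree at most $J$. The Fej\'er mean above has coefficients at most $C\|f\|_r$ in this basis.

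The operator $L$ refers every variation back to time $0$. Prolonging the reference control therefore changes neither $C$ nor $J$. We prolong it $K$ times by Lemma \ref{lem:approx}(b), applied at the current final time $t$ to $\Phi(t,0;\cdot)\phi_k$. This gives variations $w_k$ for which $\|Lw_k-\phi_k\|_\rho$ is as small as we wish. These errors remain small on $\overline{D_r}$ for $u$ near the reference control.

Subtracting the corresponding combination of the $w_k$, we obtain $v$ of the form \eqref{eq:v} with $\|f-Lv\|_r\leq\|f\|_r/2$. We apply the same construction to $f-Lv$, repeat, and sum the geometric series. \hfill$\Box$

\medskip
{\it Proof of Theorem \ref{thm:main}.} By Remark \ref{rmk:necessary}, it suffices to reach $X_F$. Let $u^0$ be the reference control of Proposition \ref{prop:inverse}, and put $X_1=\E(u^0)\in\X$.

{\it Local step.} We claim that there is $\varepsilon_0>0$ such that every profile $Y$ holomorphic near $\overline{D_\rho}$ with $\|Y-X_1\|_\rho\leq\varepsilon_0$ is reached exactly.

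Fix a small $\delta_0\leq(r_+-r_-)/6$. Put $\delta_j=2^{-j}\delta_0$, $r_0=r_+$ and $r_{j+1}=r_j-3\delta_j$. Suppose that $u^j$ is near $u^0$, is $r_j$-admissible, and satisfies $|Y-\E(u^j)|\leq\varepsilon_j$ on $D_{r_j}$. This holds for $j=0$. Apply Proposition \ref{prop:inverse} with $r=r_j-\delta_j$ and
$$f=\Phi(0,T;\cdot)\big(Y-\E(u^j)\big).$$

In each crossing, the resulting $v$ is holomorphic away from the upward rays that start at the points $\tau_{u^j}(\sigma)$, with $\sigma\in O'$ and $\Im\sigma=r$, and away from their mirror images. At distance $\delta$ from these rays it is at most $C\varepsilon_j\delta^{-2-\gamma}$. By \eqref{eq:cone}, the set $G(u^j,r_j-2\delta_j)$ is at distance at least $c\delta_j$ from the rays. The same holds for the complement of $\Sigma\cup\Sigma^*$.

Multiply $v$ by a symmetric cutoff function that vanishes near the rays and equals one on both of these sets. This gives a permitted perturbation $v^j$ with
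$$\|v^j\|\leq C\varepsilon_j\delta_j^{-q},\qquad q=p+2+\gamma .$$
Put $u^{j+1}=u^j+v^j$. By \eqref{eq:nested}, this control is $r_{j+1}$-admissible provided that $\|v^j\|\leq c\delta_j$. By \eqref{eq:quadratic} and \eqref{eq:derivative}, we may take
$$\varepsilon_{j+1}=C\varepsilon_j^2\,\delta_j^{-2q}.$$

If $\varepsilon_0$ is small, induction gives $\varepsilon_j\leq\varepsilon_02^{-2qj}$. The proviso then holds at every step, and all $u^j$ stay near $u^0$. The controls converge to a control $u$ with $\E(u)=Y$ on the real circle. For real times, $u$ is real and takes values in $U$. It is analytic on each crossing, because all $u^j$ are holomorphic outside $\Sigma\cup\Sigma^*$. This proves the claim.

{\it Global step.} The time-reversed ensemble, with fields $-Z_j$, satisfies the same hypotheses. By Lemma \ref{lem:approx}(a), a regular control of that ensemble carries $X_F$ to a profile $Y$ with $\|Y-X_1\|_\rho\leq\varepsilon_0$. Run backward, this control carries $Y$ exactly to $X_F$ in the original ensemble. The local step carries $X_0$ exactly to $Y$. \hfill$\Box$

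\begin{rmk}
Along $u^0$, the operator $L$ is still compact from $L_2[0,T]$ to $L_2(\T)$. Proposition \ref{prop:inverse} shows that every $f\in\A_\rho$ nevertheless satisfies the Picard condition of \cite{Li}. There is also no conflict with the category arguments of \cite{Triggiani,BMS}. Those arguments place the reachable set in a countable union of compact sets, and the analytic profiles form such a union.
\end{rmk}

\section{Exact Control of Ensembles of Phase Oscillators}
\label{sec:phase}

\subsection{Identical Oscillators with One Input}

We first consider a population of identical oscillators spread over all phases, as in \cite{KZA}. The parameter $s$ is the initial phase.

\begin{problem}
\label{prob:phase}
\rm Let $\omega\neq0$ and $u_{\max}>0$, and let the phase response curve $Z$ be a real trigonometric polynomial. Given $F\in\Diff$, find $T$ and $u$ with $|u(t)|<u_{\max}$ such that the solution of
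\begin{equation}
\label{eq:phase}
\dot\theta=\omega+u(t)Z(\theta),\qquad \theta(0,s)=s,
\end{equation}
satisfies $\theta(T,s)=F(s)$ in $\T$ for all $s$.
\end{problem}

\begin{thm}
\label{thm:phase}
Problem \ref{prob:phase} has a solution for every $F\in\Diff$ if and only if $Z$ has degree at least two and minimal period $2\pi$.
\end{thm}
{\it Proof.} {\it Necessity:} If $Z$ has degree at most one, every flow map is a M\"obius transformation of $e^{i\theta}$. If $Z$ has period $2\pi/k$ with $k\geq2$, every flow map commutes with the rotation by $2\pi/k$.

{\it Sufficiency:} Put $Y_k=e^{ik\theta}\partial_\theta$, so that $[Y_k,Y_{k'}]=i(k'-k)Y_{k+k'}$. Let $S$ be the set of $k$ for which $Y_k$ lies in the complexification of $\g$. Brackets with $\omega\partial_\theta$ separate the harmonics of $Z$. So $S$ contains $0$ and all frequencies that occur in $Z$.

The set $S$ is symmetric and closed under sums of distinct elements. The frequencies of $Z$ have greatest common divisor one, so Euclid's algorithm gives $\pm1\in S$. Since $S$ also contains some $k\geq2$, it is all of $\mathbb{Z}$. Thus $\g=\W_0$, and Theorem \ref{thm:main}(ii) applies. \hfill$\Box$

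\begin{cor}
Let $\omega$, $u_{\max}$ and $Z$ be as in Problem \ref{prob:phase}, with $Z$ of degree at least two and minimal period $2\pi$. Then the equation
$$\partial_t\varrho+\partial_\theta\big[(\omega+u(t)Z(\theta))\varrho\big]=0$$
can be steered exactly, in finite time and with $|u|<u_{\max}$, between any two positive analytic probability densities on $\T$.
\end{cor}
{\it Proof.} Let $P_0$ and $P_1$ be primitives of the two densities on $\R$. Then $P_1^{-1}\circ P_0$ defines an element of $\Diff$ that transports the first density to the second. \hfill$\Box$

\subsection{Oscillators with Parameter Dispersion}

\begin{cor}
\label{cor:example}
For every $u_{\max}>0$, the ensemble \eqref{eq:example} is exactly controllable on the profiles of each winding number. For every real-analytic $\omega:\T\to\R$, the same is true of
$$\dot\theta=\omega(s)+u_1(t)+u_2(t)\big[\sin\theta+\sin(2\theta+s)\big],\qquad u\in\R^2.$$
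\end{cor}
{\it Proof.} In both cases $\g$ is generated by $\partial_\theta$ and $[\sin\theta+\sin(2\theta+s)]\partial_\theta$. Put $Y_{k,j}=e^{i(k\theta+js)}\partial_\theta$, so that $[Y_{k,j},Y_{k',j'}]=i(k'-k)Y_{k+k',j+j'}$.

Separating the harmonics gives $Y_{\pm1,0}$ and $Y_{\pm(2,1)}$. Two brackets of $Y_{2,1}$ with $Y_{-1,0}$ give $Y_{0,1}$, and conjugation gives $Y_{0,-1}$. Brackets with these two fields shift the index $j$ whenever $k\neq0$. We obtain $Y_{\pm2,0}$, then every $Y_{k,0}$, then every $Y_{k,j}$ with $k\neq0$. Finally, $[Y_{1,j},Y_{-1,0}]$ gives $Y_{0,j}$. Hence $\g=\W$, and Theorem \ref{thm:main}(i) applies. \hfill$\Box$

In particular, the second population can be brought into exact synchrony at a finite time from any profile of winding number zero, although its frequencies fill an interval when $\omega$ is not constant.

\begin{ex}
\rm Consider an ensemble of Kuramoto networks on $\T^n$. The drift has components $\omega_i(s)+\sum_jK_{ij}(s)\sin(\theta_j-\theta_i)$, with arbitrary analytic frequencies and couplings. Take $U=\R^m$ and the control fields
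$$\partial_1,\ldots,\partial_n,\qquad [\sin\theta_1+\sin(2\theta_1+s)]\,\partial_1,\qquad \sin\theta_j\,\partial_1,\qquad \sin\theta_1\,\partial_j\qquad(2\leq j\leq n).$$
Assumption (A1) holds with $N=2$. By the proof of Corollary \ref{cor:example}, $\g$ contains every trigonometric field $f(\theta_1,s)\partial_1$. Brackets with $e^{\pm i\theta_j}\partial_1$ and $e^{\pm i\theta_1}\partial_1$ give every $f(X,s)\partial_1$. Brackets with $e^{i\theta_1}\partial_j$ then give all of $\W$. So the ensemble is exactly controllable on each homotopy class of profiles.
\end{ex}

\section{Conclusion}

For trigonometric ensembles with one periodic parameter that satisfy (A1), (A2) and a Lie algebra condition, we have shown that the reachable set is as large as analyticity and topology allow. When the drift is constant, this holds under any amplitude bound. The proof uses movable branch points to produce a time-varying linear ensemble that Cauchy's formula can invert.

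The argument gives no estimate of the time $T$, which depends on the two profiles. It also uses the fact that the parameter curve is closed. If the data extend analytically along the real axis beyond a parameter interval, then so does every reachable profile, and not every analytic target on that interval can be reached. We do not know whether exact controllability is possible with two or more parameters, or whether the dominance condition in (A1) is needed when $n\geq2$.

\appendices
\section{}
\label{apd:approx}
We prove Lemma \ref{lem:approx}.

Call a field $Y$ \emph{attainable} if, for every real $t$, its time-$t$ map is a uniform limit of flow maps of piecewise constant controls on each compact set of complex $(X,s)$ where it is defined. The product formulas for sums and brackets \cite{ASbook} show that the attainable fields form a Lie algebra.

If $U=\R^m$, then $Z_1,\ldots,Z_m$ are attainable by large controls of short duration. If $Z_0$ is constant, its flow is a recurrent translation of the torus, so $Z_0$ is attainable. Alternating $-Z_0$ with $Z_0\pm\epsilon Z_j$ then shows that $Z_j$ is attainable. In both cases every field in $\g$ is attainable. The maps involved are holomorphic, so their derivatives converge as well.

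{\it Part (a), case (i).} For a real trigonometric polynomial $\varphi$, the translation $X_i\mapsto X_i+\varphi(s)$ and the shear $X_i\mapsto X_i+\varphi(s)\sin X_j$, $j\neq i$, are flow maps of fields in $\W$. Since $s_0$ is not real, $\varphi(s_0)$ can be any complex number.

We first translate so that the member $s_0$ is at the origin. Shears fix that point, and their derivatives there are the elementary matrices, which generate $SL_n(\C)$. After the shears, the difference between $x'$ and the current profile is real, periodic and holomorphic near $\overline{D_\rho}$. We finish by translating by a partial sum of its Fourier series.

{\it Part (a), case (ii).} Let $x$ and $x'$ be univalent near $\overline{D_{\rho''}}$, with $\rho''>\rho$. We first join $x$ to a rotation through real univalent maps of $D_{\rho''}$. In the variable $e^{i\theta}$, the image of $\{\Im s=\rho''\}$ is an analytic Jordan curve around $0$ in the unit disc. Contract it continuously, within its own interior, to a round circle centered at $0$. The annuli between these curves and the unit circle have modulus at least that of the first one. Uniformize them, keeping the value at $s=0$ fixed, reflect in the unit circle, and restrict to $D_{\rho''}$. The resulting path is continuous by Carath\'eodory's kernel theorem.

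The same applies to $x'$. Hence there is a piecewise linear path $x_\lambda$ from $x$ to $x'$ that is univalent on a slightly smaller closed strip. Its velocity field $(\partial_\lambda x_\lambda)\circ x_\lambda^{-1}$ is real and holomorphic on an annulus around the unit circle. By Runge's theorem it is a uniform limit of fields in $\W_0$. We make this approximation on short intervals of $\lambda$ and apply Gronwall's inequality. This proves the claim on a still smaller strip $\overline{D_{\rho'}}$ with $\rho'>\rho$.

{\it Part (b).} We use control values in a fixed small ball in $U$. Call $Y$ \emph{available} if the following holds for every compact set of initial points $(X,s)$ and every $\epsilon>0$. There are a piecewise constant control of duration less than $\epsilon$ and a piecewise constant real variation for which the integral \eqref{eq:L} is within $\epsilon$ of $Y$ on that set.

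The fields $Z_1,\ldots,Z_m$ are available, by variations of height $1/\delta$ on an interval of length $\delta$. By concatenation, the available fields form a vector space.

Let $Y$ be available, and let $Z^u=Z_0+\sum u_jZ_j$ with $u$ constant. Take a control and a variation $v$ for $Y$, with $\epsilon=\delta^2$ and a slightly larger compact set. Run this control with the variation $-v/\delta$. Then follow $Z^u$ for time $\delta$, and run the control again with the variation $v/\delta$. The integral \eqref{eq:L} equals $[Z^u,Y]+O(\delta)$. The fields $Z^u$ span the same space as $Z_0,\ldots,Z_m$, so all of $\g_0$ is available.

It remains to note that the functions $Y(x(s),s)$, $Y\in\g_0$, are dense among the real elements of $\A_\rho$. In case (i) this is Fej\'er's theorem. In case (ii) it follows from Fej\'er's and Runge's theorems, since $x$ is univalent. \hfill$\Box$

\section{}
\label{apd:crossing}
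We prove Lemma \ref{lem:crossing}. The entry profile will send a small neighborhood of $s_0$ onto a long thin spike whose tip just crosses the set of initial states that blow up.

{\it The control.} By the choice of $\rho$, there are $y_0$ and a real polynomial $\tilde u$ with $\tilde u(0)\in U$ such that $a\,c_{1l}\neq0$ at $(\tau,\hat y,s)=(0,y_0,s_0)$. Fix a chart \eqref{eq:zeta} around this point in which $c_{1l}\neq0$. We take $[t_-,t_+]=[-\ell,\ell]$ with $\ell$ small. The system is autonomous, so this interval can later be shifted.

Write the winding vector as $(k_1,k')$. For the $y$-components of $\tilde x$ we take $k's$ plus a real trigonometric polynomial, chosen so that the value at $s_0$ is $y_0$. If $\ell$ is small, every solution with these initial $y$-components and with $|\Im\theta|\leq|k_1|\rho+2$ exists on $[-\ell,\ell]$.

Now consider initial points $(\theta,y_0,s_0)$ with larger $\Im\theta$. For small $\ell$, such a solution either exists on $[-\ell,\ell]$ or stays in the chart. In the chart its hitting time is
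$$\tau(\theta)=-\ell+z^N\psi(z),\qquad \psi(0)\neq0,$$
with $\psi$ holomorphic. The solution blows up exactly when $\tau(\theta)\in(-\ell,\ell]$. These values of $\theta$ form $N$ analytic arcs. Each arc has one finite endpoint and runs up to $i\infty$.

{\it The spike.} Let $s_0=\xi+i\rho$, and put
$$\Psi(\theta)=\theta+c_0+\epsilon\cos(\theta-k_1\xi),\qquad \beta(\lambda)=\Psi(k_1s_0+i\lambda),$$
with $c_0$ and $\epsilon$ real. For $\lambda\geq0$, the curve $\beta$ is part of the level set of $\Re\theta-\epsilon\cosh\Im\theta$ at the level $k_1\xi+c_0$.

Fix a compact piece of one arc, lying below some height $h_1$. Choose $\epsilon>0$ with $\epsilon\cosh(h_1+1)<1$ such that this level function is not constant on the piece. The last condition excludes at most one value of $\epsilon$. By Sard's theorem we can choose $c_0$ so that $\beta$ meets the piece, is transversal to all the arcs, and misses their endpoints.

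Let $\beta(H_0)$ be the first intersection of $\beta$ with the arcs. Then $H_0>0$. The function $g=\tau\circ\beta$ satisfies $g(H_0)\in(-\ell,\ell)$ and $\Im g'(H_0)\neq0$. We assume $\Im g'(H_0)>0$; the other sign interchanges up and down. Let $\B$ be a small ball centered at $(\beta(H_0),y_0,s_0)$. Take $H>H_0$ so close to $H_0$ that the corresponding part of the spike lies in $\B$ and $\Im g(H)>0$.

For small $\eta>0$ put $R=e^{-\rho}(1-e^{-H/\eta})$ and
$$\Lambda(s)=-\eta\log\big(1-Re^{-i(s-\xi)}\big).$$
We define the $\theta$-component of $\tilde x$ to be
$$\Psi\big(k_1s+i\Lambda(s)-i\Lambda^*(s)\big).$$
It is real, holomorphic near $\overline{D_\rho}$, and has winding number $k_1$. In case (ii) the inner map has derivative with real part greater than $1-\eta$, because $\Re\frac{w}{1-w}>-\frac12$ for $|w|<1$. Also $\Re\Psi'>0$ for $|\Im\theta|\leq h_1+1$. A holomorphic map of a strip whose derivative has positive real part is injective. Both maps commute with translation by $2\pi$, so $\tilde x\in\X$.

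{\it Conditions (C1) and (C2).} On $\overline{D_\rho}$ we have
$$\Lambda(s_0)=H,\qquad -\eta\log2\leq\Re\Lambda\leq H,\qquad |\Im\Lambda|\leq\pi\eta/2 .$$
As $\eta\to0$, $\Lambda$ tends to zero away from $s_0$. The graph of $\tilde x$ therefore lies arbitrarily close to a compact set made of three parts: the graph with $\Lambda=0$, the spike $\beta([0,H])\times\{(y_0,s_0)\}$, and the mirror image of the spike. The only points of this set that blow up in real time are the center of $\B$ and its mirror image. The set meets $\partial\B$ only where $\lambda<H_0$, and there $\Im g<0$. This proves (C1). It also shows that $\tau_0$ is close to $g(H)$, so that $\Im\tau_0>0$.

Suppose that $(\tilde x(s),s)\in\overline\B$. Then $\Re\Lambda(s)\geq H_0/2$, and so
$$|s-s_0|\leq C\big|e^{-\Lambda(s)/\eta}-e^{-H/\eta}\big|\leq C\eta^{-1}e^{-H_0/2\eta}\,|\Lambda(s)-H| .$$
All dependence on $s$ other than through $\Lambda$ is thus negligible. Hence
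$$\tilde\tau(s)-\tau_0=\big(g'(H_0)+o(1)\big)\big(\Lambda(s)-H\big),$$
where the error term is uniformly small when $\B$ and $\eta$ are small. The function $\Lambda$ is injective with nonzero derivative, and $\Re(\Lambda-H)\leq0$. On the other hand, $\Re\big(i/g'(H_0)\big)>0$. So $\tilde\tau(s)-\tau_0$ vanishes only at $s_0$, has nonzero derivative there, and avoids a cone around the upward vertical. This proves (C2).

{\it The exit profile.} For real $s$ it is the true solution, so it lies in the right homotopy class. In case (ii) it has nonzero derivative, and it remains to check that it is injective on $\overline{D_\rho}$. Two members that both follow the real interval cannot merge, by uniqueness of solutions.

Suppose that a member starting in $\B$ has the same exit state as another member. This state lies in the chart, so the second solution lies there too and has the same hitting time. That time is close to $g(H_0)$, so the second member starts close to one of the $N$ arcs. The spike meets the arcs only at $\beta(H_0)$. For small $\B$ and $\eta$, both members therefore start near $\beta(H_0)$, where $\tau(\theta)$ is injective, and so they coincide. The case of $\B^*$ follows by reflection. \hfill$\Box$

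\end{document}
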